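# Pointwise operations that preserve total sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a family of nonnegative functions. Langberg and Schulman introduced the total sensitivity $\mathfrak S(F)$ to control the cost of integrating $F$ by weighted sampling. They showed that it is subadditive, and that multiplying two families can increase it exponentially.

Sums and products are only two ways of combining families: any $h:[0,\infty)^m\to[0,\infty)$ can be applied pointwise. We ask which $h$ keep total sensitivity finite, and whether any of them is worse than multiplication.

We show that $h$ keeps total sensitivity finite exactly when it is increasing up to a constant factor and the single family of its dilates has finite total sensitivity. Every such $h$ sends families of total sensitivity $r$ to a family of total sensitivity $e^{O(r)}$, and this bound is optimal. Among subtraction-free formulas, the operations that qualify are the posynomials, up to constant factors. We also characterize the operations that preserve the existence of ε-approximators chosen from the data. In particular, this property is closed under products. The main tool is a Ramsey theorem for real matrices with an optimal exponential bound.

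## 1 Introduction

We consider cost functions that are assembled from simpler ones. The ingredients are

(a) families $F_1,\dots,F_m$ of functions $X\to[0,\infty)$, where $X$ is any set;

(b) an *operation*, meaning an arbitrary function $h:[0,\infty)^m\to[0,\infty)$.

They produce the family
$$h(F_1,\dots,F_m)=\{x\mapsto h(f^1(x),\dots,f^m(x)):\ f^c\in F_c\}.$$

All our measures on $X$ are finitely supported, and no bound depends on the size of the support. Following [10], put
$$\sigma_{F,\mu}(x)=\sup_{f\in F}\frac{f(x)}{\int f\,d\mu},\qquad \mathfrak S(F)=\sup_\mu\int\sigma_{F,\mu}\,d\mu,$$
where functions of integral zero are ignored. A measure $\nu$ is an *ε-approximator* for $\mu$ if $\int f\,d\nu\in(1\pm\varepsilon)\int f\,d\mu$ for all $f\in F$. We call $F$ *sparsifiable* if every $\mu$ has an ε-approximator supported on at most $g(\varepsilon)$ points of its own support, for some function $g$ independent of $\mu$. This is the form of finite integrability that sampling provides.

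Call $h$ *admissible* if $\mathfrak S(h(F_1,\dots,F_m))$ is finite whenever every $\mathfrak S(F_c)$ is finite. Let $\Phi_h(r)$ be the supremum of $\mathfrak S(h(F_1,\dots,F_m))$ over all families with $\mathfrak S(F_c)\le r$. Our question is:

*Which operations are admissible, and how fast can $\Phi_h$ grow for an admissible $h$?*

Two classical theories suggest the question.

(1) *VC theory.* Every Boolean operation preserves finite VC dimension, so a complicated class can be analyzed one piece at a time. For multiplicative approximation even the minimum of two functions causes trouble, and one needs to know which constructions are safe.

(2) *Entrywise preservers.* Schoenberg [15] showed that the continuous functions that preserve positive semidefiniteness entrywise are the power series with nonnegative coefficients. We seek a counterpart for total sensitivity.

### 1.1 The general approach: comparison with rank one

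Products and inequalities between vectors are coordinatewise. The simplest inputs to $h$ are the families $L_c=\{z\mapsto\lambda z_c:\lambda\ge0\}$ on $[0,\infty)^m$. Each has total sensitivity 1, and together they produce the *dilates* of $h$:
$$D_h=\{z\mapsto h(\lambda z):\ \lambda\in[0,\infty)^m\}.$$

We reduce all inputs to this one. Large total sensitivity is witnessed by a matrix of function values that, after rescaling, is close to the identity. We find a principal submatrix on which each input is bounded below, up to a controlled factor, by a rank-one matrix *with the same diagonal*. If $h$ is increasing, substituting these rank-one matrices preserves the diagonal and keeps the other entries small. The result is a witness for $D_h$.

The difficulty is to find this submatrix inside a matrix of only exponential order. Its entries may lie on arbitrarily many scales, so they cannot be rounded to a bounded set of values.

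### 1.2 Our results

Say that $h$ is *almost increasing* if there is a $K$ with $h(y)\le Kh(z)$ whenever $y\le z$.

**Theorem 1.1.** *For any operation $h$ the following are equivalent.*

*(a) $h$ is admissible.*

*(b) $h$ is almost increasing and $\mathfrak S(D_h)<\infty$.*

*(c) There is a $C$ such that $\Phi_h(r)\le C^r$ for all $r\ge1$.*

Thus no operation has finite but superexponential growth. In particular,
$$\mathfrak S(FG)\le e^{O(\max\{\mathfrak S(F),\mathfrak S(G)\})},$$
which matches the lower bound of [10, Proposition 3]. For a product of $m\ge2$ families the proof gives $\exp(O(rm^3\log^2m))$.

Admissibility forces a rigid shape, although we assume no regularity of $h$.

**Theorem 1.2.** *If $h\not\equiv0$ is admissible, there is a finite set $A\subset[0,\infty)^m$ such that*
$$\ln h(e^{s_1},\dots,e^{s_m})=\max_{\alpha\in A}\alpha\cdot s+o(|s|)\qquad(|s|\to\infty).$$

For approximators one more condition is needed. Say that $h$ is *relatively continuous* if for every $\gamma>0$ there is a $\zeta>0$ such that $h(y)\le e^\gamma h(z)$ whenever $e^{-\zeta}z\le y\le e^\zeta z$.

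**Theorem 1.3.** *An operation $h$ sends sparsifiable families to sparsifiable families if and only if $h$ is almost increasing, $h$ is relatively continuous, and $D_h$ is sparsifiable. In particular, the product of two sparsifiable families is sparsifiable.*

Theorem 1.3 assumes no bound on VC dimension or pseudo-dimension. It is qualitative: we claim no good bound on the size of the approximators.

For formulas the conditions become explicit. A *posynomial* is a finite nonempty sum $\sum_\alpha c_\alpha z^\alpha$ with $c_\alpha>0$ and real exponent vectors $\alpha\ge0$. Two functions are *comparable* if each is at most a constant times the other.

**Corollary 1.4.** *Let $h$ be continuous on $[0,\infty)^m$. Suppose that on $(0,\infty)^m$ it is built from variables and positive constants by $+,\times,\div,\min,\max$ and real powers. Exactly one of the following holds.*

*(1) $h$ is comparable to a posynomial whose monomials each involve at most one variable. Then $\Phi_h(r)\le r^{O(1)}$ as $r\to\infty$.*

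*(2) $h$ is comparable to a posynomial, but to none of that kind. Then $\Phi_h(r)=e^{\Theta(r)}$.*

*(3) $h$ is comparable to no posynomial. Then $h$ is not admissible.*

*The operation preserves sparsifiability in cases (1) and (2), and not in case (3).*

### 1.3 Related work

The closest work is Section 2.3 of Langberg and Schulman [10]. It raises the subject of operations and treats sums, projective closure and products. For products it gives only a lower bound. Later bounds on total sensitivity, such as [5, 16], use the geometry of particular families. Musco, Musco, Woodruff and Yasuda [13] study losses applied to linear forms, and show that the Huber and Tukey losses force a dependence on the number of points. Har-Peled's example for two slabs [6] shows that taking minima can destroy coresets.

For $0,1$-valued families, total sensitivity is the order of the largest triangular submatrix with ones on the diagonal; this is implicit in [10, Appendix B]. It is the chain length, which Brakensiek and Guruswami [3] showed to govern weighted sparsification. In that case the exponential product bound follows from the Erdős–Szekeres bound [4], by coloring each zero with a factor that vanishes. Our Theorem 3.1 replaces this argument for real values.

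Khanna, Putterman and Sudan [8] develop a general sparsification theory for real-valued codes. We need only a qualitative criterion, Lemma 5.1. It is a routine consequence of [1], and we claim no novelty for it.

### 1.4 Layout of the paper

Section 2 expresses total sensitivity through matrices and gives examples. Section 3 states the Ramsey theorem and deduces Theorem 1.1. Sections 4 and 5 prove Theorems 1.2 and 1.3 and the corollary. The Ramsey theorem is proved in Section 6.

## 2 Total sensitivity and test matrices

### 2.1 Test matrices

Three facts follow directly from the definition. Rescaling individual functions, or multiplying all of them by one nonnegative function, does not increase $\mathfrak S$. Changing each function value by a factor in $[1/K,K]$ changes $\mathfrak S$ by a factor of at most $K^2$. Finally, $\mathfrak S(F+G)\le\mathfrak S(F)+\mathfrak S(G)$ [10, Proposition 1].

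**Definition 1.** A *test matrix* of order $n$ for $F$ is a matrix
$$B_{ij}=\frac{f_i(x_j)w_j}{f_i(x_i)w_i}\qquad(1\le i,j\le n),$$
where $f_i\in F$, $x_i\in X$, $w_i>0$ and $f_i(x_i)>0$. Repetitions are allowed.

The next lemma is an analogue of the Motzkin–Straus formula [12].

**Lemma 2.1.** *(i) The mean entry of any test matrix is at least $1/\mathfrak S(F)$.*

*(ii) If $0<S<\mathfrak S(F)$, then for every $n$ there is a test matrix of order $n$ with entries in $[0,1]$ whose off-diagonal entries sum to at most $n^2/S$.*

*Proof.* (i) For $\mu=\sum_jw_j\delta_{x_j}$ we have
$$\int\sigma\,d\mu\ge\sum_i\frac1{\sum_jB_{ij}}\ge\frac{n^2}{\sum_{i,j}B_{ij}}.$$

(ii) Choose $\mu$ and a finite subfamily whose sensitivity $\sigma$ satisfies $S':=\int\sigma\,d\mu\ge S$. Normalize its members to have integral 1. Draw $x_1,\dots,x_n$ independently from $\sigma\mu/S'$. Let $f_i$, chosen as a function of $x_i$, attain $\sigma(x_i)$, and put $w_i=1/\sigma(x_i)$. Then $B_{ij}=f_i(x_j)/\sigma(x_j)\le1$, and $\mathbb E B_{ij}=1/S'$ for $i\ne j$. ∎

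We will often use part (i) in the following form.

> **(∗)** If $t\ge\max\{2,2\mathfrak S(F)\}$, then every test matrix of order $t$ has an off-diagonal entry that is at least $1/t$.

**Lemma 2.2.** *For $\alpha>0$, the family $F^\alpha=\{f^\alpha:f\in F\}$ satisfies $\mathfrak S(F^\alpha)\le\mathfrak S(F)^{\max\{1,\alpha\}}$.*

*Proof.* Apply Lemma 2.1(ii) to $F^\alpha$ and raise each entry to the power $1/\alpha$. This gives a test matrix for $F$ with mean at most $(1/n+1/S)^{\min\{1,1/\alpha\}}$. For $\alpha\ge1$ this is Jensen's inequality, and for $\alpha<1$ it holds because the entries lie in $[0,1]$. Apply part (i) and let $n\to\infty$. ∎

### 2.2 Case studies

**2.2.1 Notches.** Let $F_{\rm notch}$ consist of the functions on $\mathbb N$ that equal $y$ at one point and $z$ elsewhere, where $0\le y\le z$. Each is a constant plus a multiple of some $\mathbf 1[x\ne u]$. For these indicators, the heaviest point of a probability measure, of mass $p$, contributes at most 1 to the total sensitivity. Every other point has sensitivity at most $1/(1-p)$. Hence $\mathfrak S(F_{\rm notch})\le3$.

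**2.2.2 Rays with a floor.** Let $\theta=e^{1-r}$. On $\mathbb R$, let $F$ consist of the functions $f_u=\max\{\theta,\mathbf 1[x\ge u]\}$, and $G$ of the functions $g_u=\max\{\theta,\mathbf 1[x\le u]\}$. For a probability measure $\mu$ we have $\sigma_{F,\mu}(x)\le1/\max\{\theta,\mu[x,\infty)\}$. So
$$\mathfrak S(F)=\mathfrak S(G)\le\int_0^1\frac{dy}{\max\{\theta,y\}}=r.$$
On the other hand, $f_u^\alpha g_u^\beta$ equals 1 at $u$ and is at most $\theta^{\min\{\alpha,\beta\}}$ elsewhere. Lemma 2.1(i) gives
$$\mathfrak S(F^\alpha G^\beta)\ge e^{\min\{\alpha,\beta\}(r-1)}.\tag{2.1}$$
This is an explicit substitute for the random construction in [10].

**2.2.3 Two increasing operations.** The operation $\min\{z_1,z_2\}$ is not admissible. At the points $(e^s,e^{-s})$ its dilates include all the functions $e^{-|s-u|}$, which have test matrices arbitrarily close to the identity.

The operation $\sqrt{z_1z_2}\,(2+|\ln(z_1/z_2)|)$, extended by zero to the axes, is admissible by Theorem 1.1. It is increasing, and its dilates are rescalings of the functions $2+|s-u|$, where $s=\ln(z_1/z_2)$. These have finite total sensitivity by the 1-median case of [10, Theorem 3.1]. So the error in Theorem 1.2 cannot be improved to $O(1)$. The example is modeled on the map $z\ln|z|$ of Kalton and Peck [7].

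## 3 Admissible operations

### 3.1 Rank-one minorants

**Theorem 3.1.** *For all $m\ge1$ and $t\ge2$ there is a $C_0=C_0(m,t)$ with the following property. Let $r\ge1$ be an integer, let $\mathfrak S(F_c)\le r$ for $c=1,\dots,m$, and let $n\ge C_0^r$. Take any $x_i\in X$ and $f_i^c\in F_c$ for $i\in[n]$. Then there are a set $T\subseteq[n]$ of size $t$ and numbers $u_i^c,v_i^c\ge0$ such that, for all $c$ and all $i,j\in T$,*
$$f_i^c(x_i)=u_i^cv_i^c,\qquad f_i^c(x_j)\ge e^{-24r}u_i^cv_j^c.$$

We defer the proof to Section 6. The next lemma lets us absorb the factor $e^{-24r}$.

**Lemma 3.2.** *If $h$ is nondecreasing and $\mathfrak S(D_h)<\infty$, there is a $Q\ge 1$ with $h(2z)\le Qh(z)$ for all $z$.*

*Proof.* Suppose not, and take $t$ as in (∗) for $D_h$. We build a test matrix on the points $x_j=(2^j,\dots,2^j)$, starting from $w_1=1$.

Given $w_1,\dots,w_i\le1$, choose $z_i$ with $w_ih(2z_i)>t\,h(z_i)$, and let $f_i(x)=h(2^{1-i}z_ix)$. Then $f_i(x_i)=h(2z_i)$, while $f_i(x_j)\le h(z_i)$ for $j<i$. So $B_{ij}<1/t$ for $j<i$. Next choose $w_{i+1}\le1$ so small that $B_{j,i+1}<1/t$ for all $j\le i$. After $t$ steps we contradict (∗). ∎

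### 3.2 Proof of Theorem 1.1

Clearly (c) implies (a).

Assume (a). Then $D_h=h(L_1,\dots,L_m)$ has finite total sensitivity. Let $K=\mathfrak S(h(F_{\rm notch},\dots,F_{\rm notch}))<\infty$, and let $y\le z$ with $h(y)>0$. This family contains every function that equals $h(y)$ at one point and $h(z)$ elsewhere. It therefore has test matrices of all orders whose off-diagonal entries equal $h(z)/h(y)$. Lemma 2.1(i) gives $h(y)\le Kh(z)$. This proves (b).

Assume (b). Replacing $h(z)$ by the comparable function $\sup_{y\le z}h(y)$, we may assume that $h$ is nondecreasing. We may also assume that $r$ is an integer. Take $t$ as in (∗) for $D_h$, take $Q$ from Lemma 3.2, and let $n=\lceil C_0(m,t)^r\rceil$.

Let $\mathfrak S(F_c)\le r$ and $0<S<\mathfrak S(h(F_1,\dots,F_m))$. Lemma 2.1(ii) gives points $x_i$, weights $w_i$ and tuples $f_i=(f_i^1,\dots,f_i^m)$ such that
$$\frac{h(f_i(x_j))w_j}{h(f_i(x_i))w_i}\le\frac{n^2}S\qquad(i\ne j).$$
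Theorem 3.1 gives a set $T$ and vectors $u_i,v_i\in[0,\infty)^m$. Since $e^{24}<2^{35}$, for $i,j\in T$ we have
$$h(u_iv_i)=h(f_i(x_i)),\qquad h(u_iv_j)\le Q^{35r}h(f_i(x_j)).$$
So the dilates $h(u_i\,\cdot)$, the points $v_j$ and the weights $w_j$ form a test matrix of order $t$ for $D_h$. Its off-diagonal entries are at most $Q^{35r}n^2/S$. By (∗), $S\le tQ^{35r}n^2$, which proves (c). ∎

## 4 The shape of an admissible operation

In this section we prove Theorem 1.2. As above, we may assume that $h$ is nondecreasing and that $h(2z)\le Qh(z)$. Then $h>0$ on $(0,\infty)^m$, and $\psi(s)=\ln h(e^{s_1},\dots,e^{s_m})$ satisfies $|\psi(s)-\psi(s')|=O(1+|s-s'|)$.

Averaging $\psi$ over unit cubes changes it by $O(1)$, so we may assume that $\psi$ is Lipschitz and nondecreasing. The translates of $e^\psi$ have finite total sensitivity. Fix $t$ as in (∗) for this family.

**Lemma 4.1.** *On any segment of length $a$, the function $\psi$ exceeds its chord by at most $O(\ln(2+a))$.*

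*Proof.* Let $\chi:[0,a]\to\mathbb R$ be $\psi$ minus its chord. It vanishes at both ends, and its Lipschitz constant is at most twice that of $\psi$. Put
$$b(x)=M\ln\big((1+x)(1+a-x)\big),\qquad M=19t^2\ln t.$$
Let $x_0$ maximize $\chi-b$, and let $d=\min\{x_0,a-x_0\}$.

Suppose $d\ge1$. Then $b''\le-M/(9d^2)$ on $[x_0-d,x_0+d]$, so
$$\chi(x_0+u)-\chi(x_0)-b'(x_0)u\le-\frac{Mu^2}{18d^2}\qquad(|u|\le d).$$
Set $u=(j-i)d/t$ for $i,j\in[t]$ and exponentiate the left side. This gives a test matrix for the translates of $e^\psi$, since the terms linear in $j-i$ can be absorbed into the weights. Its off-diagonal entries are at most $e^{-M/(18t^2)}<1/t$, contradicting (∗).

Hence $d<1$. So $\chi(x_0)=O(1)$, and $\chi\le b+O(1)$. ∎

Fix $s$. For $1\le N\le N'\le2N$, the lemma applied to $[0,N's]$ gives
$$\frac{\psi(Ns)}N\le\frac{\psi(N's)}{N'}+O_s\!\left(\frac{\ln 2N}{N}\right).$$
Summing over successive doublings extends this to all $N'\ge N$. Therefore $P(s)=\lim_{N\to\infty}\psi(Ns)/N$ exists. Since $\psi$ is Lipschitz, the convergence is uniform on the unit sphere, and $\psi(s)=P(s)+o(|s|)$. The function $P$ is positively homogeneous and nondecreasing. By Lemma 4.1 it is convex.

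Suppose that $P$ has distinct gradients $\alpha_1,\dots,\alpha_t$ at points of differentiability $s_1,\dots,s_t$. As $\tau\downarrow0$,
$$P(s_i+\tau\alpha_j)-\tfrac\tau2|\alpha_j|^2=P(s_i)+\tfrac\tau2\big(|\alpha_i|^2-|\alpha_i-\alpha_j|^2\big)+o(\tau).$$
Fix $\tau$ so small that, for each $i$, this expression has its unique maximum at $j=i$. Take the functions $e^{\psi(Ns_i+\cdot)}$, the points $N\tau\alpha_j$, and the weights $e^{-N\tau|\alpha_j|^2/2}$. Their test matrix tends to the identity as $N\to\infty$, contradicting (∗).

So the set $A$ of gradients of $P$ is finite, and $A\subset[0,\infty)^m$. By convexity and homogeneity, $P(s)\ge\max_{\alpha\in A}\alpha\cdot s$, with equality at points of differentiability. Those points are dense, so equality holds everywhere. This proves Theorem 1.2. ∎

## 5 Operations and ε-approximators

### 5.1 A criterion for sparsifiability

**Definition 2.** $F$ *γ-shatters* $x_1,\dots,x_n$ if there are weights $w_j>0$ with the following property. For each $E\subseteq[n]$ there are $f_E\in F$ and $u_E>0$ such that $\varphi_E(j):=u_Ew_jf_E(x_j)$ is at least $e^\gamma$ for $j\in E$, and at most 1 for $j\notin E$.

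**Lemma 5.1.** *$F$ is sparsifiable if and only if $\mathfrak S(F)<\infty$ and, for each $\gamma>0$, its γ-shattered sets have bounded size.*

*Proof.* We use the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [1]. For a class of $[0,1]$-valued functions, a random sample estimates all means to additive error $\beta$ with probability at least $1/2$, once its size exceeds a bound depending only on $\beta$ and on the fat-shattering dimension at a scale proportional to $\beta$.

Assume the two conditions and fix $\mu$. Let $S=\int\sigma\,d\mu$, which we may assume positive. On the support of $\sigma\mu$, the functions $f/(\sigma\int f\,d\mu)$ take values in $[0,1]$ and have mean $1/S$ under $\sigma\mu/S$. A set that they fat-shatter with margin $\beta$ is $\ln(1+\beta)$-shattered by $F$. So a sample of size independent of $\mu$ achieves additive error $\varepsilon/\mathfrak S(F)$. Reweighting its empirical measure by $S/\sigma$ gives an ε-approximator.

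For the converse we take $\mu=\sum_jw_j\delta_{x_j}$ and write an approximator as $\sum_j\nu_jw_j\delta_{x_j}$.

If $\mathfrak S(F)=\infty$, take a test matrix of order $n$ with off-diagonal entries below $1/(7n)$. Its points are distinct. For a $\frac12$-approximator, row $j$ forces $\nu_j\le3$. Row $i$ then forces $\nu_i>0$, since the other points contribute less than $3/7$. So all $n$ points are needed.

Finally, suppose $n$ points are γ-shattered, and let $T$ index the support of an ε-approximator. Taking $E=[n]\setminus T$ gives
$$\sum_j\nu_j\ge(1-\varepsilon)e^\gamma(n-|T|).$$
Taking $E=\{j:\nu_j>2\}$ gives $\sum_{j\in E}(\nu_j-2)\varphi_E(j)\le(1+\varepsilon)n$, and hence
$$\sum_j\nu_j\le(1+\varepsilon)n+2|T|.$$
If $(1-\varepsilon)e^\gamma>1+\varepsilon$, these inequalities bound $n$ in terms of $|T|$. ∎

### 5.2 Proof of Theorem 1.3

**Necessity.** Each $L_c$ has one-point approximators, so $D_h$ must be sparsifiable.

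The family $F_{\rm notch}$ shatters no six points. Indeed, take $|E|=3$, and choose $j\in E$ and $j'\notin E$ away from the notches of $f_E$ and $f_{[6]\setminus E}$. Shattering would force both $w_j>w_{j'}$ and $w_{j'}>w_j$. Thus $F_{\rm notch}$ is sparsifiable. Its image under $h$ has finite total sensitivity, so $h$ is almost increasing as in Section 3.2.

Suppose $h$ is not relatively continuous. Then there are $\gamma>0$ and vectors with $e^{-1/n}z_n\le y_n\le e^{1/n}z_n$ and $h(y_n)>e^\gamma h(z_n)$. Let $X$ be a disjoint union of sets $X_n$ of size $n$. Let $F_c$ contain, for every $n$, the functions that equal the $c$-th coordinate of $y_n$ on a subset of $X_n$ and the $c$-th coordinate of $z_n$ on the rest of $X$.

Each $F_c$ is sparsifiable: keep $\mu$ on $X_1\cup\dots\cup X_N$, and move the remaining mass to one of its other support points. This changes every integral by a factor of at most $e^{2/N}$. But $h(F_1,\dots,F_m)$ γ-shatters every $X_n$, so it is not sparsifiable.

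**Sufficiency.** Let the $F_c$ be sparsifiable and put $H=h(F_1,\dots,F_m)$. Lemma 5.1 and Theorem 1.1 give $\mathfrak S(H)<\infty$. Suppose that $H$ γ-shatters arbitrarily large sets. We show that $D_h$ then $(\gamma/3)$-shatters arbitrarily large sets, a contradiction. Let $\zeta$ correspond to $\gamma/3$ in the definition of relative continuity.

We use the following case of the Nešetřil–Rödl theorem on ordered relational structures [14]. For every $0,1$ matrix $M$ and every number of colors, there is a $0,1$ matrix $M'$ such that, however its $2\times2$ submatrices are colored, $M'$ has a submatrix equal to $M$ in which the color of a $2\times2$ submatrix depends only on its $0,1$ pattern. Submatrices keep the order of rows and columns.

Let $M$ be the $2^n\times n$ matrix of all $0,1$ rows, bordered above and on the left by $n$ rows and $n$ columns of ones. Here $n$ is large. Shattering assigns a tuple $f_i$ to each row of $M'$ and a point $x_j$ to each column. After rescaling rows and columns, $h(f_i(x_j))$ is at least $e^\gamma$ at the ones and at most 1 at the zeros.

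Color the submatrix with rows $i<i'$ and columns $j<j'$ as follows. For each $c$, record which of the four values of $f^c$ vanish. If none does, also record the position of
$$\Delta=\ln\frac{f_i^c(x_j)\,f_{i'}^c(x_{j'})}{f_i^c(x_{j'})\,f_{i'}^c(x_j)}$$
relative to $\pm\zeta/2$ and $\pm\zeta$. Pass to the copy of $M$ given by the theorem.

**Claim 1.** *On this copy, each matrix $(f_i^c(x_j))$ is entrywise within a factor $e^{\zeta}$ of a nonnegative matrix $(u_i^cv_j^c)$.*

*Proof.* The center of an all-ones $3\times3$ block occurs in all four positions of the all-ones $2\times2$ pattern. So in that pattern either all four values vanish or none does. Every entry outside the first row and column forms, with that row and column, the pattern $\left(\begin{smallmatrix}1&1\\1&M_{ij}\end{smallmatrix}\right)$. Hence whether $f_i^c(x_j)$ vanishes depends only on $M_{ij}$.

If all entries vanish, we are done. If just one kind vanishes, $F_c$ 1-shatters $n$ points, which is impossible for large $n$. So assume all entries are positive.

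Suppose $\Delta>\zeta/2$ on the all-ones pattern, and take $t$ as in (∗) for $F_c$. The quantity $\Delta$ is additive over adjacent rectangles. So by taking widely spaced rows of the border, we get a $t\times t$ submatrix in which every $\Delta$ exceeds $2\ln(2t)$. Choose weights so that its test matrix has $B_{j,j+1}=1/(2t)$. Then $B_{i,j+1}/B_{ij}$ is at most $1/(2t)$ for $i\le j$ and at least $2t$ for $i>j$. This contradicts (∗). Reversing the columns excludes $\Delta<-\zeta/2$ in the same way.

Put $u_i^c=f_i^c(x_1)/f_1^c(x_1)$ and $v_j^c=f_1^c(x_j)$. By the preceding paragraph, $\ln(f_i^c(x_j)/(u_i^cv_j^c))$ lies in $[-\zeta/2,\zeta/2]$ at the ones of $M$. At the zeros it is always above $\zeta$, always below $-\zeta$, or always in $[-\zeta,\zeta]$. In the first two cases $F_c$ would $(\zeta/2)$-shatter $n$ points. So for large $n$ the third holds. ∎

By the claim, $h(u_iv_j)$ is within a factor $e^{\gamma/3}$ of $h(f_i(x_j))$. Hence $D_h$ $(\gamma/3)$-shatters $n$ points, as required. Lemma 5.1 now shows that $H$ is sparsifiable. ∎

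### 5.3 Proof of Corollary 1.4

Induction on the formula shows that $\ln h(e^{s_1},\dots,e^{s_m})$ is Lipschitz, and that it differs by $O(1)$ from a positively homogeneous function. If $h$ is admissible, Theorem 1.2 identifies that function as $\max_{\alpha\in A}\alpha\cdot s$. So $h$ is comparable to a posynomial, on the boundary as well by continuity. An operation that preserves sparsifiability is admissible, by Theorem 1.3, Lemma 5.1 and Theorem 1.1. This settles case (3).

Conversely, a posynomial is nondecreasing, and the total sensitivity of its dilates is at most its number of terms. So any $h$ comparable to it is admissible. In case (1), Lemma 2.2 and subadditivity give a polynomial bound.

In case (2), the AM–GM inequality lets us keep only the monomials whose exponents are vertices of the convex hull of all exponents. One of these, $z^\alpha$, involves at least two variables. Give two of its variables the families of Section 2.2.2, and give the others the constant function 1. Choose $s$ for which $\alpha$ is the unique maximizer of $\alpha\cdot s$, and multiply the $c$-th family by $e^{Ns_c}$. For large $N$ this monomial dominates, so (2.1) gives $\Phi_h(r)\ge e^{\Omega(r)}$. Theorem 1.1 gives the upper bound.

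In both cases $h$ is relatively continuous, by the Lipschitz property. The sets $\{(z,w):uw\,h(\lambda z)>1\}$, indexed by $(u,\lambda)$, form a definable family in the real exponential field. Every such family has finite VC dimension [11, 17]. Thus $D_h$ shatters only sets of bounded size, and Lemma 5.1 and Theorem 1.3 apply. ∎

## 6 Proof of Theorem 3.1

We assume that no set $T$ exists, and repeatedly shrink the index set by a constant factor. Most of the work is to show that a constant fraction of these rounds eliminate a pivot from one of the $m$ matrices, as in Gaussian elimination. Total sensitivity allows only $O(r)$ pivots in each matrix.

### 6.1 Bad walks

We call $c$ a *color*. At the cost of a factor $2^m$ in $n$, assume that the set of colors with $f_i^c(x_i)=0$ does not depend on $i$. For those colors take $u^c=v^c=0$, and discard them.

For a remaining color put $a_{ij}=\ln(f_i^c(x_j)/f_i^c(x_i))$, so that $a_{ii}=0$. A closed walk $(i_1,\dots,i_q)$ has entries $a_{i_1i_2},\dots,a_{i_qi_1}$. Call it *bad* if the mean of its entries is less than $-24r$.

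Suppose a $t$-set $T$ contains no bad cycle in any color. Then the lengths $a_{ij}+24r$ on $T$ are finite and have no negative cycle. Shortest-path distances $p_j$ from a fixed vertex satisfy $a_{ij}+24r\ge p_j-p_i$. The theorem then holds with $v_j^c=e^{p_j}$ and $u_i^c=f_i^c(x_i)e^{-p_i}$.

So assume that **every $t$-set contains a bad cycle in some color**. We will bound $n$. Add a tiny positive constant to all the functions. Bad cycles stay bad, all $a_{ij}$ become finite, and the total sensitivities are at most $r+1\le2r$.

We allow ourselves to *rescale* a color, replacing $a_{ij}$ by $a_{ij}+p_j-p_i$. This changes neither the diagonal nor the set of bad walks. Fix the constants
$$\delta=\frac1{2mt^t},\qquad\xi=\frac\delta{4t},\qquad\eta=\frac{\delta^2}{200t^3}.$$

### 6.2 A rank that tolerates noise

For a nonempty $I\subseteq[n]$ and $g\ge0$, let $\rho(a,I,g)$ be the largest $d$ for which there are $k_1,l_1,\dots,k_d,l_d\in I$ and weights $w_s>0$ with
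$$e^{a(k_s,l_s)}w_s\ \ge\ \sum_{s'\ne s}e^{a(k_s,l_{s'})}w_{s'}+e^{-g}\sum_{s'}w_{s'}\qquad(1\le s\le d).\tag{6.1}$$
Here $a(k,l)=a_{kl}$. A single diagonal entry satisfies (6.1). Any system (6.1) gives a test matrix with row sums at most 2. So by Lemma 2.1(i), under any rescaling,
$$1\le\rho(a,I,g)\le4r.\tag{6.2}$$

**Lemma 6.1.** *(i) $\rho$ does not increase when $I$ shrinks or $g$ decreases.*

*(ii) If $a'$ is the rescaling of $a$ by $p$, and $\max_Ip-\min_Ip\le\tau\le g$, then $\rho(a',I,g-\tau)\le\rho(a,I,g)$.*

*(iii) Let $k,l\in I$ with $a_{kl}\ge0$, and let $\alpha,\beta\ge-g$. Let $J\subseteq I$ be nonempty, with $a_{kj}\le\alpha$ and $a_{jl}\le\beta$ for all $j\in J$. If $3\le g'\le\min\{g,\ a_{kl}-\alpha-\beta\}$, then*
$$\rho(a,J,g'-3)\le\rho(a,I,g)-1.$$

*Proof.* Part (i) is immediate. For (ii), take a system for $a'$, multiply its $s$-th inequality by $e^{p(k_s)}$, and use the weights $w_se^{p(l_s)}$.

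For (iii), take a system in $J$ with parameter $g'-3$ and total weight $W$. Add the pair $(k,l)$ with weight $w_0=4e^{\alpha-a_{kl}}W$. Since $e^{-g}\le e^{a_{kl}}/2$,
$$(e^{a_{kl}}-e^{-g})w_0\ge2e^\alpha W\ge(e^\alpha+e^{-g})W.$$
This gives the new inequality with parameter $g$. In each old inequality, the new column and the new last term together contribute at most
$$e^\beta w_0+e^{-g}(W+w_0)\le(8e^{\alpha+\beta-a_{kl}}+e^{-g})W\le9e^{-g'}W.$$
This is less than the old last term $e^{3-g'}W$. ∎

Throughout the process we keep one nonempty set $I$. Each color has its current rescaling and a *state* $(\Lambda,\kappa,R)$, where $\Lambda\ge0$, $\kappa>0$, and $R\le4r$ is a nonnegative integer. The state asserts that
$$a_{ij}\le\Lambda\ \ (i,j\in I),\qquad\rho(a,I,g)\le R,\quad\text{where }g=(\eta+\kappa)\Lambda+3R.\tag{6.3}$$
By (6.2), every state has $R\ge1$. A state remains valid when $I$ shrinks or $\kappa$ decreases. Initially $I=[n]$, $R=4r$, $\kappa=16$, and $\Lambda$ is the largest entry.

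### 6.3 Choosing a color

The next lemma uses the standard idea that a minimal dense set expands; compare [9].

**Lemma 6.2.** *If $|I|\ge t^2$, there are a color, a length $2\le q\le t$, and a set $I'\subseteq I$ with $|I'|\ge\delta^2|I|$, such that a uniformly random closed walk in $(I')^q$ has the following properties in that color.*

*(i) It is bad with probability at least $\delta$.*

*(ii) Conditioned on any starting vertex, it is bad with probability at least $4\xi$.*

*(iii) If $U\subseteq I'$ has density $y$, then with probability at least $\delta y(1-y)$ the walk is bad and meets both $U$ and $I'\setminus U$.*

*Proof.* A sample of $t$ independent elements of $I$ has no repetition with probability at least $1/2$, and it then contains a bad cycle. There are at most $mt^t$ choices of a color and a sequence of distinct positions. So for some color and length $q$, at least a $\delta$ fraction of closed walks are bad.

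Let $N(U)$ count these bad walks inside $U$. Let $I'$ be a minimal nonempty subset of $I$ with
$$N(I')\ge\delta|I|^{1/2}|I'|^{q-1/2}.$$
This gives (i). Since $N(I')\le|I'|^q$, it also gives $|I'|\ge\delta^2|I|$.

By minimality, $N(U)\le y^{3/2}N(I')$ for every $U\subseteq I'$ of density $y$. Part (iii) follows from $y^{3/2}+(1-y)^{3/2}\le1-y(1-y)$. Taking $U=I'\setminus\{l\}$ shows that $l$ lies on at least $N(I')/|I'|$ bad walks. By rotation, at least $N(I')/(q|I'|)$ bad walks start at $l$. This gives (ii). ∎

### 6.4 One round

A round begins by replacing $I$ with the set $I'$ of Lemma 6.2. We then work in the chosen color, whose state is $(\Lambda,\kappa,R)$. Rows, columns and densities refer to this new $I$.

**Lemma 6.3.** *There is a set $J\subseteq I$ of density at least $\eta$ on which the color has a state of one of two kinds.*

*Pivot: $R$ decreases by 1, and $\kappa$ becomes $\kappa'=\min\{\kappa/2,\eta\}$.*

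*Descent: $R$ is unchanged, and $\kappa$ is multiplied by $1+\eta/2$. This occurs only if $\kappa<16$.*

*Proof.* **Step 1: rescaling.** We perform this step only if $\kappa\ge16$, in which case $\kappa'=\eta$.

Suppose that row $k$ or column $k$ has entries at most $-3\Lambda-3R$ on a set $J$ of density at least $\eta$. Apply Lemma 6.1(iii) with $l=k$, $\{\alpha,\beta\}=\{-3\Lambda-3R,\Lambda\}$, and $g'=2\eta\Lambda+3R$. This gives a pivot.

Otherwise, since $t\eta<\delta$, some bad walk has all its entries above $-3\Lambda-3R$. Their mean is below $-24r\le-6R$, so $\Lambda>R$. Hence more than half of the entries in each row and each column are at least $-6\Lambda$.

Every finite real square matrix has a max-plus eigenvector [2]. That is, there is a $p$ with
$$\max_{j\in I}(a_{ij}+p_j-p_i)=\lambda\qquad(i\in I),$$
where $\lambda$ is the largest mean of a cycle. Here $0\le\lambda\le\Lambda$. For any $i,j$ there is a $k$ with $a_{ik},a_{kj}\ge-6\Lambda$, and therefore $p_j-p_i\le14\Lambda$.

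Rescale by $p$. Since $g-14\Lambda\ge(\eta+2)\lambda+3R$, parts (i) and (ii) of Lemma 6.1 show that $(\lambda,2,R)$ is a valid state. We continue with this state, again written $(\Lambda,\kappa,R)$. The value $\kappa'=\eta$ has not changed, and now every row contains an entry equal to $\Lambda$.

**Step 2: descent.** Put
$$\omega=\kappa'\Lambda,\qquad\gamma=\eta\Lambda+2\omega+3R\le g,\qquad g'=\gamma-\omega.$$
Then $g'-3$ is the parameter in (6.3) for the state $(\Lambda,\kappa',R-1)$. So any application of Lemma 6.1(iii) with this $g'$, and with $J$ of density at least $\eta$, gives a pivot.

Call an entry *high* if it is at least $\Lambda-\omega$, and *deep* if it is at most $-\gamma$. Let $E_1$ be the set of rows with no high entry. Let $E_2$ be the set of other rows whose high entries all lie in columns of $E_1$. Neither $E_1\times E_1$ nor $E_2\times E_2$ contains a high entry.

If either set has density at least $\eta$, take it as $J$ and replace $\Lambda$ by $(1-\kappa')\Lambda$. Keeping $g$ fixed replaces $\kappa$ by
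$$\frac{\kappa+\eta\kappa'}{1-\kappa'}\ge(1+\eta/2)\kappa.$$
Lowering it to $(1+\eta/2)\kappa$ gives a descent. After Step 1 both sets are empty, so a descent occurs only if the round began with $\kappa<16$. From now on, both sets have density less than $\eta$.

**Step 3: a row with many deep entries.** Suppose some row $k\notin E_1$ is deep on a set $J$ of density at least $\eta$. Choose $l$ with $a_{kl}$ high. Lemma 6.1(iii), with $\alpha=-\gamma$ and $\beta=\Lambda$, gives a pivot.

**Step 4: few deep entries.** In the remaining case, deep entries have density less than $\eta$ in each row outside $E_1$, and less than $2\eta$ overall. Since $2t\eta<\delta$, some bad walk has no deep entry. Hence $\gamma>24r\ge6R$. Together with $\gamma\le3\eta\Lambda+3R$, this gives
$$0<\gamma<6\eta\Lambda.\tag{6.4}$$
Note also that an entry of a bad walk is less than $t\gamma$ whenever none of its other entries is deep.

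Every bad walk has a negative entry, so negative entries have density at least $\delta/t=4\xi$. Hence at least a $2\xi$ fraction of the rows are negative in at least a $2\xi$ fraction of their positions. Since $\xi>\eta$, we can choose such a row $k\notin E_1\cup E_2$. Then choose $l\notin E_1$ with $a_{kl}$ high. Put
$$\varphi(j)=\max\{a_{kj},0\}.$$
Thus $\varphi$ vanishes on a set of density at least $2\xi$, and $\varphi(l)\ge(1-\eta)\Lambda$.

A random closed walk starting at $l$ is bad with probability at least $4\xi$. One of its first $q-1$ entries is deep with probability at most $2t\eta\le2\xi$. Its last vertex is uniformly distributed, so
$$a_{jl}<t\gamma\quad\text{for a set of $j$ of density at least }2\xi.\tag{6.5}$$

Call a pair $(j,j')$ a *jump* if $a_{jj'}<t\gamma$ and $\varphi(j')\ge\varphi(j)+(t+1)\gamma$.

**Claim 2.** *For some $j'$, the set $J=\{j:(j,j')\text{ is a jump}\}$ has density at least $\eta$.*

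*Proof.* Suppose not. By (6.4) and (6.5), on a set of density at least $2\xi-\eta\ge\xi$ we have
$$\varphi(j)>\varphi(l)-(t+1)\gamma\ge2\Lambda/3.$$
Choose $z$ uniformly from $[0,2\Lambda/3]$ and let $U=\{j:\varphi(j)\le z\}$. The density of $U$ always lies in $[\xi,1-\xi]$. By Lemma 6.2(iii), an independent random closed walk is bad and meets both $U$ and its complement with probability at least $\delta\xi/2=\delta^2/(8t)$.

We bound the same probability from above. The walk contains a deep entry or a jump with probability at most $3t\eta$. On a bad walk with neither, each step increases $\varphi$ by less than $(t+1)\gamma$. Since the walk is closed, its values of $\varphi$ lie in an interval of length at most $t(t+1)\gamma$. By (6.4), $z$ falls in this interval with probability at most $9t(t+1)\eta$. The total is at most $15t^2\eta<\delta^2/(8t)$, a contradiction. ∎

Take $j'$ and $J$ from the claim. Then $a_{kj'}=\varphi(j')>0$. Apply Lemma 6.1(iii) to the entry $(k,j')$, with
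$$\alpha=\varphi(j')-(t+1)\gamma\ge0,\qquad\beta=t\gamma.$$
We have $a_{kj'}-\alpha-\beta=\gamma\ge g'$, so this gives a pivot. This proves Lemma 6.3. ∎

The round ends by replacing $I$ with $J$. The states of the other colors remain valid.

### 6.5 Counting rounds

Fix a color. Since $R\ge1$ always, it undergoes fewer than $4r$ pivots. Its parameter $\kappa$ starts at 16 and never exceeds 17. A pivot divides $\kappa$ by at most $17/\eta$, and a descent multiplies it by $1+\eta/2$. So its number $D$ of descents satisfies
$$16(1+\eta/2)^D(\eta/17)^{4r}\le17.$$
Hence the total number of rounds, over all colors, is at most $C_1r$ for an integer $C_1=O(m\eta^{-1}\ln(1/\eta))$.

Each round keeps at least a $\delta^2\eta$ fraction of $I$, and another round is possible whenever $|I|\ge t^2$. Including the initial factor $2^m$, we conclude that
$$n<2^mt^2(\delta^2\eta)^{-C_1r}.$$
This proves Theorem 3.1. ∎

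For $t=2$ and $m\ge2$ we obtain $\ln C_0=O(m^3\log^2m)$. For the product of $m$ variables we may take $t=2$ and $Q=2^m$ in Section 3.2, which gives the bound stated after Theorem 1.1.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[2] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. *Synchronization and Linearity*, Chapter 3. Wiley, 1992.

[3] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *Proc. STOC*, 2025.

[4] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2:463–470, 1935.

[5] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011.

[6] S. Har-Peled. No coreset, no cry. In *Proc. FSTTCS*, 2004.

[7] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255:1–30, 1979.

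[8] S. Khanna, A. Putterman, and M. Sudan. A unified theory of sparsification. 2026.

[9] J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 5:79–90, 1996.

[10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proc. SODA*, 2010.

[11] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 45:377–384, 1992.

[12] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[13] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *Proc. FOCS*, 2022. arXiv:2111.04888.

[14] J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory Ser. A*, 22:289–312, 1977.

[15] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 9:96–108, 1942.

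[16] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *Proc. FSTTCS*, 2012.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.
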